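\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\A}{\mx{A}}
\newcommand{\B}{\mx{B}}
\newcommand{\U}{\mx{U}}
\newcommand{\M}{\mx{M}}
\newcommand{\V}{\mx{V}}
\newcommand{\Sk}{\mx{S}}
\newcommand{\Xopt}{\mx{X}_{\mathsf{opt}}}
\newcommand{\Xt}{\widetilde{\mx{X}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
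\newcommand{\pdet}{p_{\mathsf{det}}}
\newcommand{\one}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Sample Sizes for Leverage Score Sketching\\
of Matrix Least Squares at Small Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a matrix least squares problem whose design matrix has $r$ columns, Larsen and Kolda
show that $4r/(\beta\delta\eps)$ sampled rows give an $\eps$-accurate solution with
probability $1-\delta$ when $\eps$ is small. Here $\beta$ is the quality of the
approximate leverage scores. We study how far this can be lowered, as $\delta\to0$, by
sketches that do not depend on the right-hand side. We assume $\eps\ln r\le\ln(1/\delta)$.
Giving the sampled rows random heavy-tailed weights lowers the expected number of rows to
$(1+o(1))\,r/(4\beta\delta\eps)$. This is one sixteenth of their bound and one quarter of
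what their sketch needs in the worst case, and the saving from hybrid sampling is retained.
The constant $1/4$ is optimal, even for one right-hand side and for sketches with
arbitrary, dependent entries. More precisely, if $\eps\le\sqrt\delta$, then for every design
matrix whose leverage scores $\ell_i$ are uniformly $o(\eps\delta)$, the least expected
number of rows is $(1+o(1))\sum_i\varphi(\ell_i)$, where $\varphi(\ell)=\ell/(4\eps\delta)$
for $\ell\le4\eps\delta^2$ and $\varphi(\ell)=\sqrt{\ell/\eps}-\delta$ otherwise. The
formula can fail when the scores are much larger than $\eps\delta$.
\end{abstract}

\section{Introduction}

A tall least squares problem $\min_{\mx X}\|\A\mx X-\B\|_F^2$ can be solved approximately
from a few of its rows. One multiplies $\A$ and $\B$ by a random matrix $\Sk$ that selects
and rescales rows, and solves the smaller problem. The result $\Xt$ should satisfy
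\begin{equation}\label{eq:goal}
  \|\A\Xt-\B\|_F^2\le(1+\eps)\min_{\mx X}\|\A\mx X-\B\|_F^2
\end{equation}
with probability at least $1-\delta$. Suppose that $\A\in\R^{N\times r}$ and that rows are
drawn from a distribution $\mx p$ which is at least $\beta$ times the leverage score
distribution. Larsen and Kolda~\cite{LK} prove that
\[
  s=(r/\beta)\max\{C\ln(2r/\delta),\;4/(\delta\eps)\},\qquad C\approx20.9,
\]
draws are enough. Their hybrid scheme always includes a set $\D$ of rows, of total
probability $\pdet$, and multiplies the second term by $1-\pdet$. The second term
dominates when $\delta$ or $\eps$ is small. We ask how far it can be lowered by any choice
of $\Sk$ that does not look at $\B$. Our answers concern the limit $\delta\to0$, and our
upper bounds assume $\eps\ln r\le\ln(1/\delta)$.

A tighter analysis of the same sketch replaces the constant $4$ by $1$ and can go no
further. A different sketch does better. If the sampled rows receive random weights with a
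truncated Pareto distribution, then the expected number of rows outside $\D$ can be
lowered to
\begin{equation}\label{eq:quarter}
  (1+o(1))\,(1-\pdet)\,\frac{r}{4\beta\delta\eps}.
\end{equation}
The extra randomness increases the variance of the weights, but it makes a large error
less likely for the worst right-hand side.

Our main result is a matching lower bound, which holds matrix by matrix. Define
\begin{equation}\label{eq:phi}
  \varphi(\ell)=\varphi_{\eps,\delta}(\ell)=
  \begin{cases}
    \ell/(4\eps\delta) & \text{if }\ell\le4\eps\delta^2,\\
    \sqrt{\ell/\eps}-\delta & \text{if }\ell>4\eps\delta^2.
  \end{cases}
\end{equation}
This is a Huber function of $\sqrt{\ell/\eps}$. Let $\eps\le\sqrt\delta$, and let $\A$ be
any matrix whose leverage scores satisfy $\max_i\ell_i=o(\eps\delta)$. We prove that the
best sketch for $\A$ reads
\[
  (1+o(1))\sum_{i=1}^N\varphi(\ell_i)
\]
rows in expectation. The lower bound uses a single right-hand side, and the sketch may
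depend on $\A$ in any way. The condition $\eps\le\sqrt\delta$ is not needed if the scores
are all equal or all at most $4\eps\delta^2$. If the rows must be chosen from $\mx p$ and
$\beta$ alone, and $rp_i/\beta=o(\eps\delta)$ outside $\D$, then the optimal number of rows
outside $\D$ is $(1+o(1))\sum_{i\notin\D}\varphi(rp_i/\beta)$, provided that this sum is
much larger than $r/(\beta\delta)$. In particular, \eqref{eq:quarter} is optimal in the
worst case when $\eps=o(1-\pdet)$.

The closest earlier lower bounds are $\Omega(r/\eps)$ for all algorithms, due to Chen and
Price~\cite{CP}, and the result of Musco et al.~\cite{MMWY} that sampling and solving must
pay a factor of order $1/\delta$. Neither gives the constant or treats a prescribed matrix.
Musco et al.\ also obtain a polylogarithmic dependence on $1/\delta$ by procedures that are
nonlinear in $\B$. Such procedures are not sketches in our sense, and our lower bounds do
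not apply to them. Our results are also asymptotic: the proofs require a very small
$\delta$, and we do not claim the full gain at, say, $\delta=0.01$.

\subsection{Problem Setup and Notation}

Throughout, $\A\in\R^{N\times r}$ has rank $r$, $\B\in\R^{N\times n}$, and
$\eps,\delta\in(0,1)$. The columns of $\U\in\R^{N\times r}$ form an orthonormal basis for
the range of $\A$. Row $i$ of $\U$ is $\mx u_i\T$, and $\ell_i=\|\mx u_i\|^2$ is its
\emph{leverage score}. The exact solution is $\Xopt$, and we put $\B^\perp=\B-\A\Xopt$ and
$\res=\|\B^\perp\|_F$. We write $x_+=\max\{x,0\}$, and $\one$ denotes an indicator.

\begin{definition}[Sketch]
A \emph{sketch} is a random real matrix $\Sk$ with $N$ columns whose distribution does not
depend on $\B$. It \emph{reads} row $i$ if its $i$th column is nonzero. It is
\emph{$(\eps,\delta)$-accurate} for $(\A,\B)$ if, with probability at least $1-\delta$, we
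have $\rank(\Sk\A)=r$ and the minimizer $\Xt$ of $\|\Sk\A\mx X-\Sk\B\|_F$ satisfies
\eqref{eq:goal}.
\end{definition}

This covers every method of the form $\Xt=\mx L\B$ in which $\mx L\A=\mx I$ and $\mx L$ is
chosen without looking at $\B$, since we may take $\Sk=\mx L$. Dependent sampling and
averages of several sketched solutions are examples.

Given a probability vector $\mx p$ and $\beta\in(0,1]$, the \emph{approximate scores} are
$\tau_i=rp_i/\beta$. We call $\A$ \emph{admissible} if $\ell_i\le\tau_i$ for all $i$, which
is the hypothesis of~\cite{LK}. For $\D\subseteq[N]$ we put $\pdet=\sum_{i\in\D}p_i$, so
that $\sum_{i\notin\D}\tau_i=(1-\pdet)r/\beta$.

\subsection{Outline}

Section~\ref{sec:generic} gives sufficient conditions and necessary conditions for a
sketch to be accurate. Section~\ref{sec:upper} introduces random weights, verifies the
sufficient conditions, and compares the result with the usual weights.
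Section~\ref{sec:lower} proves the lower bounds, first for a fixed matrix and then for
approximate scores and hybrid sampling.

\section{Analysis for an Arbitrary Sketch}\label{sec:generic}

\subsection{The Error Matrix and the Structural Conditions}

Let $\mathcal F$ be the event that $\rank(\Sk\A)=r$. Define the \emph{error matrix} by
$\M=(\Sk\U)^\dagger\Sk-\U\T$ on $\mathcal F$, and by $\M=\mx 0$ otherwise. Its columns are
$\mx m_1,\dots,\mx m_N\in\R^r$.

\begin{lemma}[Error Matrix]\label{lem:error}
On $\mathcal F$, we have $\M\U=\mx 0$, and $\mx m_i=-\mx u_i$ for every row $i$ that is not
read. Moreover,
\[
  \|\A\Xt-\B\|_F^2=\res^2+\|\M\B\|_F^2
  \quad\text{and}\quad
  \M\B=(\U\T\Sk\T\Sk\U)^{-1}\U\T\Sk\T\Sk\B^\perp .
\]
\end{lemma}

\begin{proof}
The first two claims follow from the definition, since $(\Sk\U)^\dagger\Sk\U=\mx I$. We have
$\A\Xt=\U(\Sk\U)^\dagger\Sk\B$, so $\A\Xt-\B=\U\M\B-\B^\perp$, and these two terms are
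orthogonal. Finally, $\M\U=\mx 0$ and $\U\T\B^\perp=\mx 0$ give
$\M\B=\M\B^\perp=(\Sk\U)^\dagger\Sk\B^\perp$.
\end{proof}

For the upper bound we use the two structural conditions of Drineas et al.~\cite{DMMS}, as
in~\cite{LK}, but with a tolerance $\gamma\in(0,1/10]$:
\begin{align}
  \sigma_{\min}^2(\Sk\U)&\ge1-\gamma, \tag{SC1}\label{sc1}\\
  \|\U\T\Sk\T\Sk\B^\perp\|_F&\le\frac{1+3\gamma}{1-\gamma}\sqrt\eps\,\res. \tag{SC2}\label{sc2}
\end{align}
By Lemma~\ref{lem:error}, they imply \eqref{eq:goal} with $c_\gamma\eps$ in place of $\eps$,
where
\begin{equation}\label{eq:cgamma}
  c_\gamma=(1+3\gamma)^2/(1-\gamma)^4 .
\end{equation}
For the lower bound we use the following consequences of accuracy.

\begin{corollary}[Necessary Conditions]\label{cor:necessary}
Suppose that $\Sk$ is $(\eps,\delta)$-accurate for $(\A,\mx b)$ for every $\mx b\in\R^N$.
Then $\Pr(\mathcal F)\ge1-\delta$. For every vector $\mx b$ and every matrix $\V$ with $N$
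rows,
\begin{align}
  \Pr\{\|\M\mx b\|^2>\eps\|\mx b\|^2\}&\le\delta, \label{eq:vector}\\
  \Pr\{\|\M\V\|_F^2>2\eps\|\V\|_F^2\}&\le12\delta. \label{eq:matrix}
\end{align}
\end{corollary}

\begin{proof}
The bound on $\Pr(\mathcal F)$ is part of the definition, and \eqref{eq:vector} follows
from Lemma~\ref{lem:error} because $\res\le\|\mx b\|$. For \eqref{eq:matrix}, multiply $\V$
on the right by an orthogonal matrix so that its columns are orthogonal. Let $\mx g$ be an
independent vector of uniform random signs, so that $\|\V\mx g\|=\|\V\|_F$. Given $\M$, the
variable $\|\M\V\mx g\|^2$ has mean $\|\M\V\|_F^2$ and second moment at most
$3\|\M\V\|_F^4$. By the Paley--Zygmund inequality, it is at least half its mean with
probability at least $1/12$. Now apply \eqref{eq:vector} to $\mx b=\V\mx g$ and average over
$\mx g$.
\end{proof}

\subsection{The Cost Function}

The function $\varphi$ has two descriptions. The integral in part (a) below produces the
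sketch, and the maximum in part (b) produces the lower bound.

\begin{lemma}[Cost Function]\label{lem:phi}
Let $\ell\ge0$.
\begin{enumerate}
\item[(a)] $\int_0^{\varphi(\ell)}\max\{1,\sqrt{\delta/\zeta}\}\,d\zeta=\sqrt{\ell/\eps}$.
\item[(b)] $\varphi(\ell)=\max_{0\le a\le1}(\sqrt{a\ell/\eps}-a\delta)$. The maximum is
attained at $a=\min\{1,\ell/(4\eps\delta^2)\}$, and there
$a\delta=\min\{\delta,\varphi(\ell)\}$.
\item[(c)] $\min\{\ell/(4\eps\delta),\tfrac12\sqrt{\ell/\eps}\}\le\varphi(\ell)
\le\min\{\ell/(4\eps\delta),\sqrt{\ell/\eps}\}$.
\item[(d)] $\varphi_{\eps/c,\delta/c}(\ell)\le c^2\varphi_{\eps,\delta}(\ell)$ for all
$c\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral from $0$ to $x$ equals $2\sqrt{\delta x}$ for $x\le\delta$ and $x+\delta$ for
$x\ge\delta$, which gives (a). Part (b) maximizes a concave quadratic in $\sqrt a$. The
upper bounds in (c) follow from (b) by dropping either the constraint $a\le1$ or the term
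$a\delta$. The lower bound holds because $\delta\le\frac12\sqrt{\ell/\eps}$ in the second
case of \eqref{eq:phi}. For (d), use (b) and note that
$\sqrt{ac\ell/\eps}-a\delta/c=c^2(\sqrt{a'\ell/\eps}-a'\delta)$ with $a'=a/c^3$.
\end{proof}

\section{Sampling with Random Weights}\label{sec:upper}

\subsection{Random Weights}

We first give the intuition. Under the usual weights, the worst right-hand side has a few
outliers, each just large enough to spoil the solution if it is sampled. Suppose that each
weight is multiplied by an independent factor $\xi\ge0$ of mean one. Making the outliers
$x$ times smaller allows $x^2$ times as many of them, but each is then harmful only when
$\xi>x$. The relevant quantity is therefore $\sup_x x^2\Pr\{\xi>x\}$. It equals $1$ when
$\xi$ is constant, and it equals $1/4$ when $\xi=1/(2\sqrt\zeta)$ with $\zeta$ uniform on
$(0,1)$. The next definition truncates this factor and modifies it for rows that are read
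with probability greater than $\delta$.

\begin{definition}[Random Weight Sampling]\label{def:sampler}
Let $\gamma\in(0,1/10]$ and $\D\subseteq[N]$. A row $i\notin\D$ is \emph{light} if
$0<\tau_i\le\gamma^6\eps\delta$ and \emph{heavy} if $\tau_i>\gamma^6\eps\delta$. Let $\Sk$
be the diagonal matrix with entries $\sqrt{w_i}$, where the weights $w_i$ are independent
and chosen as follows.
\begin{enumerate}
\item If $i\in\D$, then $w_i=1$. If $i\notin\D$ and $\tau_i=0$, then $w_i=0$.
\item If $i$ is light, put $\pi_i=\varphi(\tau_i)$, draw $\zeta_i$ uniformly from $(0,1)$,
and set
\[
  \rho_i=\max\{1,\sqrt{\delta/\zeta_i}\}\;\one\{\gamma^2\pi_i\le\zeta_i\le\pi_i\},
  \qquad w_i=\rho_i/\E\rho_i .
\]
\item If $i$ is heavy, put $\pi_i=\min\{1,K\sqrt{\tau_i/\eps}\}$ with
$K=\gamma^{-1}\sqrt{8\ln(1/\delta)}$. Set $w_i=1/\pi_i$ with probability $\pi_i$, and
$w_i=0$ otherwise.
\end{enumerate}
\end{definition}

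A light or heavy row is read with probability at most $\pi_i$. If $\A$ is admissible, then
$\E w_i=1$ whenever $\mx u_i\ne\mx 0$.

\begin{lemma}[Light Rows]\label{lem:light}
For a light row we have $\pi_i\le\gamma^3\sqrt\delta$ and
\[
  (1-\gamma)\sqrt{\tau_i/\eps}\le\E\rho_i\le1,\qquad
  \E\rho_i^2\le\gamma^3\sqrt\delta+2\delta\ln(1/\gamma),\qquad
  w_i\tau_i\le\frac{4\eps\sqrt\delta}{\gamma(1-\gamma)} .
\]
\end{lemma}

\begin{proof}
The bound on $\pi_i$ follows from Lemma~\ref{lem:phi}(c). The function
$g(\zeta)=\max\{1,\sqrt{\delta/\zeta}\}$ is nonincreasing and satisfies
$g(\gamma^2\zeta)\le g(\zeta)/\gamma$. Hence
$\int_0^{\gamma^2\pi_i}g\le\gamma\int_0^{\pi_i}g$, and Lemma~\ref{lem:phi}(a) gives the
bounds on $\E\rho_i$. Integrating $g^2\le1+\delta/\zeta$ over $[\gamma^2\pi_i,\pi_i]$ gives
the second moment. Finally,
$\rho_i\le g(\pi_i)/\gamma\le\sqrt{\tau_i/\eps}/(\gamma\pi_i)$, so
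$w_i\le1/(\gamma(1-\gamma)\pi_i)$. By Lemma~\ref{lem:phi}(c),
$\tau_i/\pi_i\le\max\{4\eps\delta,2\sqrt{\eps\tau_i}\}\le4\eps\sqrt\delta$.
\end{proof}

\subsection{First Structural Condition for Random Weights}

We use the following standard form of the matrix Chernoff bound.

\begin{theorem}[Matrix Chernoff {\cite[Section 5.1]{Tropp}}]\label{thm:chernoff}
Let $\mx X_k$ be finitely many independent positive semidefinite $r\times r$ matrices with
$\lambda_{\max}(\mx X_k)\le h$ and $\sum_k\E\mx X_k=\mx I$. Then, for $\gamma\in(0,1)$,
\[
  \Pr\Bigl\{\lambda_{\min}\Bigl(\sum\nolimits_k\mx X_k\Bigr)\le1-\gamma\Bigr\}
  \le r\,e^{-\gamma^2/(2h)} .
\]
\end{theorem}

\begin{lemma}[SC1 for Random Weights]\label{lem:sc1}
Let $\A$ be admissible and let $\Sk$ be as in Definition~\ref{def:sampler}. Suppose that
$\eps\ln r\le\ln(1/\delta)$ and that $\delta$ is small enough in terms of $\gamma$ alone.
Then \eqref{sc1} fails with probability at most $\delta^3$.
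\end{lemma}

\begin{proof}
The matrix $\U\T\Sk\T\Sk\U=\sum_iw_i\mx u_i\mx u_i\T$ has mean $\mx I$. Put $h=\eps/K^2$.
A heavy row with $\pi_i<1$ has $w_i\ell_i\le\tau_i/\pi_i=\eps\pi_i/K^2\le h$. A light row
has $w_i\ell_i\le h$ for small $\delta$, by Lemma~\ref{lem:light}. The remaining terms are
deterministic, so we may split each into equal pieces of norm at most $h$.
Theorem~\ref{thm:chernoff} bounds the failure probability by
$r\delta^{4/\eps}\le\delta^{3/\eps}\le\delta^3$.
\end{proof}

\subsection{Second Structural Condition for Random Weights}

Markov's inequality sees only the variance, which random weights increase. We instead
show that a large error almost always comes from a single row. The next lemma is a version
of the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ}.

\begin{lemma}[One Large Term]\label{lem:jump}
Let $Y_1,\dots,Y_m$ be independent mean-zero vectors in a Euclidean space, with
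$\sum_i\E\|Y_i\|^2\le v$. Then, for every $x>0$,
\[
  \Pr\Bigl\{\Bigl\|\sum\nolimits_iY_i\Bigr\|>\max_i\|Y_i\|+2x\Bigr\}\le v^2/x^4 .
\]
\end{lemma}

\begin{proof}
Let $T_k=Y_1+\dots+Y_k$, and let $k_*$ be the first $k$ with $\|T_k\|>x$. On the event in
question, $k_*$ exists and $\|T_m-T_{k_*}\|>x$. By Kolmogorov's maximal inequality, $k_*$
exists with probability at most $v/x^2$. The vector $T_m-T_k$ is independent of the event
$k_*=k$, and its norm exceeds $x$ with probability at most $v/x^2$. Sum over $k$.
\end{proof}

\begin{lemma}[SC2 for Random Weights]\label{lem:sc2}
Let $\A$ be admissible and let $\Sk$ be as in Definition~\ref{def:sampler}. If $\delta$ is
small enough in terms of $\gamma$ alone, then for every $\B$, condition \eqref{sc2} fails
with probability at most $(1+4\gamma^2)\delta+2\delta^4$.
\end{lemma}

\begin{proof}
We may assume $\res=1$. Let $\mx z_i\T$ be row $i$ of $\B^\perp$ and put
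$b_i=\|\mx z_i\|$, so that $\sum_ib_i^2=1$. Since $\U\T\B^\perp=\mx 0$,
\[
  \U\T\Sk\T\Sk\B^\perp=\sum_i(w_i-1)\,\mx u_i\mx z_i\T .
\]
The terms are independent with mean zero. Only light rows and heavy rows with $\pi_i<1$
contribute.

A heavy term has Frobenius norm at most $\sqrt{\tau_i}\,b_i/\pi_i=\sqrt\eps\,b_i/K$.
Hoeffding's inequality in Hilbert space~\cite[Theorem 3.5]{Pinelis} states that independent
mean-zero vectors with $\|Y_i\|\le h_i$ satisfy
$\Pr\{\|\sum_iY_i\|\ge x\}\le2\exp(-x^2/(2\sum_ih_i^2))$. So the sum of the heavy terms has
norm at most $\gamma\sqrt\eps$, except with probability $2e^{-\gamma^2K^2/2}=2\delta^4$.

For a light row, let $Y_i=(1-\gamma)\eps^{-1/2}(w_i-1)\mx u_i\mx z_i\T$.
Lemma~\ref{lem:light} gives
\[
  \|Y_i\|_F\le b_i\,|\rho_i-\E\rho_i|\le b_i\max\{1,\rho_i\}
  \le b_i\max\{1,\sqrt{\delta/\zeta_i}\}.
\]
As $b_i\le1$, the event $\|Y_i\|_F>1$ forces $\zeta_i<\delta b_i^2$. Hence
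\[
  \Pr\{\max\nolimits_i\|Y_i\|_F>1\}\le\sum\nolimits_i\delta b_i^2\le\delta .
\]
Also $\sum_i\E\|Y_i\|_F^2\le\max_i\E\rho_i^2\le2\gamma^3\sqrt\delta$ for small $\delta$.
By Lemma~\ref{lem:jump} with $x=\gamma$, we have $\|\sum_iY_i\|_F\le1+2\gamma$ except with
probability $\delta+4\gamma^2\delta$. The claim follows because
$(1+2\gamma)/(1-\gamma)+\gamma\le(1+3\gamma)/(1-\gamma)$.
\end{proof}

\subsection{Main Theorem for Random Weights}

\begin{theorem}[Random Weights]\label{thm:upper}
For every $\gamma\in(0,1)$ there are $\eta,C>0$ with the following property. Let
$\delta\le\eta$ and $\eps\ln r\le\ln(1/\delta)$, and let $\mx p$, $\beta$ and $\D$ be
arbitrary. There is a diagonal sketch, constructed without further knowledge of $\A$, that
is $(\eps,\delta)$-accurate for every admissible $\A$ and every $\B$. It reads the rows in
$\D$, and it reads the rows $i\notin\D$ independently, with probability at most
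\begin{equation}\label{eq:rates}
  \min\Bigl\{(1+\gamma)\frac{\tau_i}{4\eps\delta},\;
  C\sqrt{\frac{\tau_i\ln(1/\delta)}{\eps}}\Bigr\}.
\end{equation}
If $\tau_i\le\eta\eps\delta$, this probability is also at most $(1+\gamma)\varphi(\tau_i)$.
In particular, the expected number of rows read is at most
\[
  |\D|+(1+\gamma)(1-\pdet)\frac{r}{4\beta\delta\eps}.
\]
\end{theorem}

\begin{proof}
Choose $\gamma'\in(0,1/10]$ so that the constant $c=c_{\gamma'}$ in \eqref{eq:cgamma}
satisfies $c^2\le1+\gamma$. Use Definition~\ref{def:sampler} with parameters $\gamma'$,
$\eps'=\eps/c$ and $\delta'=\delta/c$. These satisfy $\eps'\ln r\le\ln(1/\delta')$. For
small $\eta$, Lemmas~\ref{lem:sc1} and~\ref{lem:sc2} show that both structural conditions
hold except with probability $(1+\gamma')\delta'\le\delta$. They imply \eqref{eq:goal},
since $c\eps'=\eps$.

A light row is read with probability at most $(1+\gamma)\varphi(\tau_i)$ by
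Lemma~\ref{lem:phi}(d), and \eqref{eq:rates} then follows from Lemma~\ref{lem:phi}(c).
Taking $\eta\le(\gamma')^6/c^2$ ensures that no row with $\tau_i\le\eta\eps\delta$ is heavy.
A heavy row is read with probability at most $C\sqrt{\tau_i\ln(1/\delta)/\eps}$, where $C$
depends only on $\gamma$. Since $\tau_i>(\gamma')^6\eps\delta/c^2$, the ratio of this bound
to $\tau_i/(4\eps\delta)$ is at most $4Cc(\gamma')^{-3}\sqrt{\delta\ln(1/\delta)}$, which is
less than one for small $\eta$.
\end{proof}

The next result shows that the constant $1/4$ cannot be reached by a better analysis of the
usual sketch. Its example is of the type that shows Chebyshev's inequality to be nearly
tight for the sample mean; see Catoni~\cite{Catoni}.

\begin{proposition}[Usual Weights]\label{prop:usual}
Fix $r$, $\beta$, $\eps$ and $c>0$. Let $\Sk$ be the sketch of~\cite{LK} that makes
$s=\lceil cr/(\beta\delta\eps)\rceil$ independent draws from $\mx p$ and scales a drawn row
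$i$ by $1/\sqrt{sp_i}$. The following hold for all sufficiently small $\delta$. If $c>1$,
then $\Sk$ is $(\eps,\delta)$-accurate for every $\mx p$, every admissible $\A$ and every
$\B$. If $c<1$, then it is not $(\eps,\delta)$-accurate for some $\mx p$, some admissible
$\A$ and some vector $\mx b$.
\end{proposition}

\begin{proof}
Let $c>1$, and fix $\gamma\in(0,1)$ with $c(1-\gamma)^2>1$. By Theorem~\ref{thm:chernoff}
with $h=r/(\beta s)$, condition \eqref{sc1} fails with probability $o(\delta)$. By
\cite[Section 3.4]{LK}, $\E\|\U\T\Sk\T\Sk\B^\perp\|_F^2\le r\res^2/(\beta s)$. This squared
norm therefore exceeds $(1-\gamma)^2\eps\res^2$ with probability at most
$\delta/(c(1-\gamma)^2)$. Lemma~\ref{lem:error} gives the first claim.

Let $c<1$, and fix $\gamma>0$ with $c(1+\gamma)^2<1$. Put $\bar s=\beta s/r$ and
$m=2\lceil(1+\gamma)^2\eps\bar s^2\rceil+1$. Let $\A$ consist of $r$ blocks and one zero
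row, where block $j$ has $m$ copies of $\mx e_j\T$. Give the zero row probability $1-\beta$
and each other row probability $\beta/(rm)$. Let $\mx b$ equal $1$ and $-1$ on two rows of
the first block and $0$ elsewhere. The exact solution is zero, and $\res^2=2$.

Suppose that exactly one draw lands on these two rows, and that the first block receives
$k\le(1+\gamma)\bar s$ draws in all. Then either $\Sk\A$ is rank deficient, or the first
coordinate of the sketched solution is $\pm1/k$. In the second case the excess squared
residual is at least $m/k^2>\eps\res^2$. Since $\bar s\to\infty$ and $\bar s/m\to0$, this
event has probability $(1-o(1))\,2\bar s/m=(1-o(1))\,\delta/(c(1+\gamma)^2)$, which exceeds
$\delta$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The constant $c$ in the worst-case sample size $c\,r/(\beta\delta\eps)$ as
$\delta\to0$. The last two lines count rows in expectation. For $\beta<1$, the last line
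also lets $\eps\to0$.}
\label{tab:constants}
\smallskip
\begin{tabular}{llcc}
\toprule
Source & Statement & Constant & Relative Size\\
\midrule
Larsen and Kolda~\cite{LK} & sufficient with the usual weights & $4$ & $16$\\
Proposition~\ref{prop:usual} & exact for the usual weights & $1$ & $4$\\
Theorem~\ref{thm:upper} & sufficient with random weights & $1/4$ & $1$\\
Theorems~\ref{thm:fixed} and~\ref{thm:hybrid} & necessary for every sketch & $1/4$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison to Earlier Constants]
Table~\ref{tab:constants} collects the constants. The constant $1$ is already implicit in
results on the expected error. For example, Dolbeault and Chkifa~\cite{DC} obtain a relative
excess of $(1+o(1))r/s$ in expectation as $s/r\to\infty$, and Markov's inequality turns this
into $c=1$ when $\A$ is known. Epperly and Webber~\cite{EW} give sharp results on the
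expected error of embeddings drawn independently of $\A$. We know of no earlier sketch with
$c<1$. Rescaling coordinates by inverse powers of uniform random variables is a known
device in streaming algorithms, where it is called precision sampling~\cite{AKO}.
\end{remark}

\section{Lower Bounds for All Sketches}\label{sec:lower}

A sketch that reads few rows must give them large weights, so its error matrix has large
columns. We construct random right-hand sides that detect such columns. To obtain the
sharp constant, they must test all magnitudes in the correct proportions while wasting
almost none of their norm.

\subsection{Packing the Right-Hand Side}

Fix $\gamma\in(0,1/10]$. An \emph{item} is a pair $(i,t)\in[N]\times(0,1]$, with \emph{row}
$i$ and \emph{size} $t$. It will contribute $t$ to the square of entry $i$ of the
right-hand side.

\begin{definition}[Test]
A \emph{test} is a random collection of items of one of two kinds.
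\begin{enumerate}
\item A \emph{finite test} has finitely many items, with fixed sizes that sum to one. Each
item is independently either assigned a random row or deleted.
\item A \emph{Poisson test} is a Poisson process of items with nonatomic intensity, sizes at
most $\gamma^3$, and expected total size at most $1-2\gamma$.
\end{enumerate}
The \emph{intensity} of a test assigns to each set of items the expected number of items of
the test in that set.
\end{definition}

Let $a_1,\dots,a_N\in[0,1]$ with $W=\sum_ia_i>0$. Let $\mu$ be the measure on items whose
density in row $i$ is
\[
  \frac{\sqrt{a_i}}{2W}\,t^{-3/2}\,\one\{t\le a_i\}.
\]
For vectors $\mx y_1,\dots,\mx y_N\in\R^r$, call an item a \emph{hit} if
$t\|\mx y_i\|^2>1$, and define
\begin{equation}\label{eq:LG}
  \Lambda=\frac1W\sum_i\bigl(\sqrt{a_i}\,\|\mx y_i\|-1\bigr)_+,\qquad
  \Gamma=\frac1W\sum_i\min\{1,a_i\|\mx y_i\|^2\}.
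\end{equation}
Direct integration gives
\begin{equation}\label{eq:integrals}
  \int t\,d\mu=1,\qquad \mu(\text{hits})=\Lambda,\qquad
  \int\min\{1,t\|\mx y_i\|^2\}\,d\mu=2\Lambda+\Gamma .
\end{equation}

We want to write $\mu$, approximately, as a mixture of boundedly many tests. This is a bin
packing problem with bins of capacity one. Item distributions with a nonincreasing density
are known to pack with negligible waste, by pairing sizes symmetrically about powers of
two; see Coffman and Lueker~\cite{CL}. We adapt that argument.

\begin{lemma}[Packing]\label{lem:pack}
There is $\theta_0>0$, depending only on $\gamma$, with the following property. For any
$a_1,\dots,a_N$ as above, there are finitely many tests, with intensities $\nu_j$, and
numbers $\theta_j\ge\theta_0$ with $\sum_j\theta_j\le1+6\gamma$, such that for all
$\mx y_1,\dots,\mx y_N$,
\[
  \sum_j\theta_j\,\nu_j(\text{\rm hits})\ge\Lambda
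  \quad\text{and}\quad
  \sum_j\theta_j\int\min\{1,t\|\mx y_i\|^2\}\,d\nu_j\le3(2\Lambda+\Gamma).
\]
\end{lemma}

\begin{proof}
We first round the sizes. Let $Q$ be the least power of two with $Q\ge\gamma^{-5}$. Let
$\mu_0$ be the restriction of $\mu$ to the items with $a_i\le\gamma^3$ or $t\le1/Q$. All of
its items have size at most $\gamma^3$. For a row with $a_i>\gamma^3$, put
\[
  q_{ik}=\mu\bigl(\{i\}\times((k-1)/Q,\,k/Q]\bigr)\quad(2\le k\le Q),\qquad
  q_{i1}=q_{i2},\qquad q_{i,Q+1}=0 .
\]
For the other rows put $q_{ik}=0$. In each row, $q_{ik}$ is nonincreasing in $k$. Let
$\bar\mu$ be $\mu_0$ plus an atom of mass $q_{ik}$ at each item $(i,k/Q)$.

The atoms with $k\ge2$ come from rounding sizes up, by a factor of at most two. The atoms
with $k=1$ duplicate a part of $\mu$ at a smaller size. By \eqref{eq:integrals},
\begin{equation}\label{eq:rounded}
  \bar\mu(\text{hits})\ge\Lambda,\qquad
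  \int\min\{1,t\|\mx y_i\|^2\}\,d\bar\mu\le3(2\Lambda+\Gamma).
\end{equation}
In a row with $a_i>\gamma^3$, rounding and duplication increase the integral of $t$ by at
most
\[
  \frac2Q\,\mu\bigl(\{i\}\times(1/Q,1]\bigr)\le\frac2W\sqrt{\frac{a_i}{Q}}
  \le\frac{2\gamma a_i}{W}.
\]
Hence $\int t\,d\bar\mu\le1+2\gamma$.

Next we decompose $\bar\mu$. For $1\le c\le Q$, let $\omega_c(i)=q_{ic}-q_{i,c+1}\ge0$. The
atomic part of $\bar\mu$ is the sum over $c$ of the product of $\omega_c$ with the counting
measure on $\{1/Q,\dots,c/Q\}$.

The set $\{1,\dots,c\}$ can be partitioned into parts whose sums are powers of two not
exceeding $Q$. Indeed, if $c$ is a power of two, take the part $\{c\}$ and continue with
$c-1$. Otherwise $2^{l-1}<c<2^l\le Q$ for some $l$. Take the parts $\{k,2^l-k\}$ for
$2^{l-1}<k\le c$ and the part $\{2^{l-1}\}$, and continue with $2^l-c-1$.

For each $c$ with $\omega_c\ne0$ and each part $P$, whose sum we call $2^l$, form a finite
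test. It has $Q/2^l$ items of size $k/Q$ for each $k\in P$, and their rows are drawn
independently with probabilities proportional to $\omega_c$. The sizes sum to one, and the
intensity is a multiple of the piece of $\bar\mu$ that belongs to $(c,P)$. Form also the
Poisson test whose intensity is the multiple of $\mu_0$ with expected total size
$1-2\gamma$. We now have $\bar\mu=\sum_j\theta_j\nu_j$ with at most $Q^2+1$ terms.
Integrating $t$ gives $\sum_j\theta_j\le(1+2\gamma)/(1-2\gamma)\le1+5\gamma$.

Finally, let $\theta_0=\gamma/(Q^2+1)$. Replace each $\theta_j$ by $\theta_j+\theta_0$, and
keep each item of test $j$ independently with probability $\theta_j/(\theta_j+\theta_0)$.
The products $\theta_j\nu_j$ do not change, so \eqref{eq:rounded} completes the proof.
\end{proof}

\subsection{Large Columns of the Error Matrix}

The next lemma is the main step. It assumes no independence among the vectors.

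\begin{lemma}[Large Columns]\label{lem:columns}
For $\gamma\in(0,1/10]$ there is $\kappa>0$, depending only on $\gamma$, with the following
property. Let $\mx y_1,\dots,\mx y_N$ be random vectors in $\R^r$ such that
\begin{equation}\label{eq:hyp}
  \Pr\Bigl\{\Bigl\|\sum\nolimits_ib_i\mx y_i\Bigr\|>1-\gamma\Bigr\}\le\delta
  \quad\text{whenever}\quad\|\mx b\|\le1 .
\end{equation}
Then, for any $a_i\in[0,1]$ with $W>0$, the variables in \eqref{eq:LG} satisfy
\[
  \Pr\{\Lambda>\kappa\}\le16\delta/\kappa
  \quad\text{and}\quad
  \E\bigl[\Lambda\,\one\{\Lambda\le\kappa,\ \Gamma\le\kappa\}\bigr]\le(1+13\gamma)\delta .
\]
\end{lemma}

\begin{proof}
Take the tests of Lemma~\ref{lem:pack}, independent of the $\mx y_i$, and put
$\kappa=\gamma^4\theta_0/9$. Each test defines a random vector $\mx b$ with
$\|\mx b\|\le1$. If the total size of its items exceeds one, let $\mx b=\mx 0$. Otherwise
let $b_i^2$ be the total size of the items in row $i$, and give the $b_i$ independent
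uniform signs. Let $f_j$ be the probability, given the $\mx y_i$, that
$\|\sum_ib_i\mx y_i\|>1-\gamma$ under test $j$. By \eqref{eq:hyp}, $\E f_j\le\delta$.

Now fix the $\mx y_i$, and put $\lambda_j=\nu_j(\text{hits})$ and
$\sigma_j=\int\min\{1,t\|\mx y_i\|^2\}\,d\nu_j$. We claim that
\begin{align}
  f_j&\ge\tfrac18\min\{1,\lambda_j\}, \label{eq:crude}\\
  f_j&\ge(1-3\gamma)\lambda_j\quad\text{if }\sigma_j\le\gamma^4. \label{eq:fine}
\end{align}
The total size of a Poisson test has mean at most $1-2\gamma$ and variance at most
$\gamma^3$. By Chebyshev's inequality, it is at most $1-\gamma^3$ with probability at least
$1-\gamma$. In that case there is room for one more item.

For \eqref{eq:crude}, consider the event that the test contains a hit and has total size at
most one. For a finite test its probability is at least $1-e^{-\lambda_j}$. For a Poisson
test, choose a set of hits with intensity $\lambda=\min\{1,\lambda_j\}$. The test has
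exactly one item in this set with probability at least $\lambda/e$. Independently, the
items outside the set leave room for it with probability at least $1-\gamma$. In both cases
the event has probability at least $\frac14\min\{1,\lambda_j\}$. On this event some $i$ has
$\|b_i\mx y_i\|>1$. The sum $\mx z$ of the other terms is symmetric, and at least one of
$b_i\mx y_i\pm\mx z$ has norm greater than one. This proves \eqref{eq:crude}.

For \eqref{eq:fine}, call an item of the test \emph{isolated} if it is a hit, the test has
total size at most one, and the sum of $t\|\mx y_i\|^2$ over the other items is at most
$\gamma^3$. At most one item is isolated. In a finite test, the other items are independent
of any given item. For a Poisson process $\Pi$ with intensity $\nu$, the corresponding fact
is Mecke's formula~\cite[Chapter 4]{LP},
\[
  \E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\E F(x,\Pi)\,\nu(dx)\qquad(F\ge0).
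\]
Apply Markov's inequality to the sum of $\min\{1,t\|\mx y_i\|^2\}$ over the other items. It
shows that they violate the bound $\gamma^3$ with probability at most
$\sigma_j/\gamma^3\le\gamma$. They fail to leave room with probability at most $\gamma$. So
an isolated item exists with probability at least $(1-2\gamma)\lambda_j$. If its row is
$i$, then $\|b_i\mx y_i\|>1$, while the mean of $\|\sum_{k\ne i}b_k\mx y_k\|^2$ over the
signs is at most $\gamma^3$. The latter sum thus has norm at most $\gamma$ with probability
at least $1-\gamma$. This proves \eqref{eq:fine}.

If $\Lambda>\kappa$, then
$\sum_j\theta_j\min\{1,\lambda_j\}\ge\min\{\theta_0,\Lambda\}\ge\kappa$, so
$\sum_j\theta_jf_j\ge\kappa/8$ by \eqref{eq:crude}. The mean of $\sum_j\theta_jf_j$ is at
most $(1+6\gamma)\delta\le2\delta$, and the first conclusion follows. If $\Lambda\le\kappa$
and $\Gamma\le\kappa$, then $\theta_0\sigma_j\le9\kappa$, so $\sigma_j\le\gamma^4$ for all
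$j$. Then \eqref{eq:fine} gives $(1-3\gamma)\Lambda\le\sum_j\theta_jf_j$. Take expectations
and use $(1+6\gamma)/(1-3\gamma)\le1+13\gamma$.
\end{proof}

\subsection{Main Theorem for a Fixed Design Matrix}

We state the lower bound for a subset $\J$ of the rows, with all other rows available for
free. This form also covers hybrid sampling.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let
$\delta\le\eta$, and let $\Sk$ be any sketch that is $(\eps,\delta)$-accurate for
$(\A,\mx b)$ for every $\mx b\in\R^N$. Let $\J$ be a set of rows with $\ell_i\le\eta\eps$,
and put $\Phi=\sum_{i\in\J}\varphi(\ell_i)$. Then the number $s$ of rows in $\J$ that $\Sk$
reads satisfies
\[
  \E s\ge(1-\gamma)\Phi-\sqrt{2r\Phi/\delta}.
\]
The last term may be omitted if $\J=[N]$ and the leverage scores are all equal or all at
most $4\eps\delta^2$.
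\end{theorem}

\begin{proof}
It suffices to prove the bound with $18\gamma$ in place of $\gamma$, for $\gamma\le1/10$.
Remove from $\J$ the rows with $\ell_i=0$. We may assume that $\Phi>0$ and $\E s\le\Phi$.
Let $a_i=\min\{1,\ell_i/(4\eps\delta^2)\}$ for $i\in\J$, and $a_i=0$ otherwise. By
Lemma~\ref{lem:phi},
\begin{equation}\label{eq:W}
  \sum_{i\in\J}\sqrt{a_i\ell_i/\eps}=\Phi+\delta W
  \quad\text{and}\quad
  \delta W\le\Phi\le\sqrt\eta\,W .
\end{equation}
For the last inequality, note that $\varphi(\ell_i)=\delta a_i$ if $a_i<1$, and
$\varphi(\ell_i)\le\sqrt\eta$ if $a_i=1$.

Put $\mx y_i=(1-\gamma)\mx m_i/\sqrt\eps$. These vectors satisfy \eqref{eq:hyp} by
\eqref{eq:vector}. An unread row $i\in\J$ has $\|\mx y_i\|^2\le\ell_i/\eps\le\eta$. Hence
$\Gamma\le s/W+\eta$, and \eqref{eq:W} gives $\E\Gamma\le2\sqrt\eta$.

Let $\V\in\R^{N\times r}$ have rows $\mx v_i\T=\sqrt{a_i/\ell_i}\,\mx u_i\T$ for $i\in\J$,
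and zero rows elsewhere. Put $\V^\perp=(\mx I-\U\U\T)\V$ and
$\Delta=\sqrt{2r}\,\|\V^\perp\|_F$. Since $\|\V\|_F^2=W\le\Phi/\delta$, we have
$\Delta\le\sqrt{2r\Phi/\delta}$. In the two special cases of the theorem, $\V$ is a multiple
of $\U$, so $\Delta=0$. Because $\M\U=\mx 0$, we have
$|\tr(\M\V)|\le\sqrt r\,\|\M\V^\perp\|_F$.

Let $\mathcal G$ be the event that $\mathcal F$ holds, $\Lambda\le\kappa$,
$\Gamma\le\kappa$, and $|\tr(\M\V)|\le\sqrt\eps\,\Delta$. By Corollary~\ref{cor:necessary},
Lemma~\ref{lem:columns} and Markov's inequality,
\[
  1-\Pr(\mathcal G)\le\delta+16\delta/\kappa+2\sqrt\eta/\kappa+12\delta .
\]
Choose $\eta\le\gamma^2$ so small that the right side is at most $\gamma$.

On $\mathcal F$, an unread row has $\mx m_i+\mx u_i=\mx 0$. A read row $i\in\J$ has
\[
  \frac{1-\gamma}{\sqrt\eps}\,\mx v_i\T(\mx m_i+\mx u_i)
  \le\sqrt{a_i}\,\|\mx y_i\|+\sqrt\eta
  \le1+\gamma+\bigl(\sqrt{a_i}\,\|\mx y_i\|-1\bigr)_+ .
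\]
Sum over $\J$. We have $\sum_i\mx v_i\T\mx m_i=\tr(\M\V)$ and
$\mx v_i\T\mx u_i=\sqrt{a_i\ell_i}$. So on $\mathcal G$, by \eqref{eq:W},
\[
  (1-\gamma)(\Phi+\delta W)-\Delta\le(1+\gamma)s+W\Lambda .
\]
Multiply by the indicator of $\mathcal G$, take expectations, and apply
Lemma~\ref{lem:columns}:
\[
  (1-\gamma)^2(\Phi+\delta W)-\Delta\le(1+\gamma)\E s+(1+13\gamma)\delta W .
\]
Since $\delta W\le\Phi$ and $\E s\le\Phi$, this gives $\E s\ge(1-18\gamma)\Phi-\Delta$.
\end{proof}

Combining the two bounds determines the optimal sample size for a given matrix. Fix any
$n\ge1$. Let $s_*(\A)$ be the infimum of the expected number of rows read, over all
sketches that are $(\eps,\delta)$-accurate for $(\A,\B)$ for every $\B\in\R^{N\times n}$.

\begin{theorem}[Fixed Design Matrix]\label{thm:fixed}
For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Suppose that
$\delta\le\eta$, $\eps\ln r\le\ln(1/\delta)$ and $\max_i\ell_i\le\eta\eps\delta$. Suppose
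also that $\eps\le\sqrt\delta$, or that the leverage scores are all equal, or that they are
all at most $4\eps\delta^2$. Then
\[
  (1-\gamma)\sum_{i=1}^N\varphi(\ell_i)\le s_*(\A)\le(1+\gamma)\sum_{i=1}^N\varphi(\ell_i).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\tau_i=\ell_i$ and $\D=\emptyset$. For the
lower bound, pad a vector $\mx b$ with zero columns, and apply Theorem~\ref{thm:lower} with
$\gamma/2$ and $\J=[N]$. It remains to bound the subtracted term when $\eps\le\sqrt\delta$.
Lemma~\ref{lem:phi}(c) gives $\varphi(\ell_i)\ge\ell_i/(4\eps\sqrt{\eta\delta})$, so
$\Phi\ge r/(4\sqrt\eta\,\delta)$. Hence $\sqrt{2r\Phi/\delta}\le\sqrt8\,\eta^{1/4}\Phi$,
which is at most $\gamma\Phi/2$ for small $\eta$.
\end{proof}

For example, fix $r$ and $\eps$, let $\delta\to0$, and let all leverage scores equal $r/N$.
Then
\[
  s_*(\A)\sim
  \begin{cases}
    r/(4\eps\delta) & \text{if }N\ge r/(4\eps\delta^2),\\
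    \sqrt{Nr/\eps}-N\delta & \text{if }N\le r/(4\eps\delta^2)\text{ and }N\delta\to\infty.
  \end{cases}
\]

\begin{remark}[Related Results]
In addition to~\cite{CP,MMWY}, Boutsidis et al.~\cite{BDM} prove lower bounds for row
selections that do not look at the right-hand side. Sampling in proportion to
$\sqrt{\ell_i}$ appears in Ma et al.~\cite{Ma}, where it minimizes an asymptotic mean
squared error under a statistical noise model. In Theorem~\ref{thm:fixed} there is no noise
model, and the square root governs only the rows with $\ell_i>4\eps\delta^2$.
\end{remark}

\subsection{Main Theorem for Approximate Scores and Hybrid Sampling}

The parameter $\beta$ matters only if the rows are chosen without knowing $\A$. Fix $r$,
$\mx p$, $\beta$ and $\D$, and assume that an admissible matrix exists. A \emph{scheme}
assigns to each admissible $\A$ a sketch that is $(\eps,\delta)$-accurate for $(\A,\B)$ for
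every $\B$. The set of rows read must have the same distribution for all admissible $\A$,
but the nonzero entries of the sketch may depend on $\A$. Let $\tilde s_*$ be the infimum,
over schemes, of the expected number of rows read outside $\D$.

\begin{theorem}[Approximate Scores and Hybrid Sampling]\label{thm:hybrid}
For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Suppose that
$\delta\le\eta$, $\eps\ln r\le\ln(1/\delta)$, and $rp_i/\beta\le\eta\eps\delta$ for all
$i\notin\D$. Put $\Phi=\sum_{i\notin\D}\varphi(rp_i/\beta)$. Then
\[
  (1-\gamma)\Phi-\frac{2r}{\gamma\beta\delta}\le\tilde s_*\le(1+\gamma)\Phi .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, partition the rows outside
$\D$ into groups $\J_1,\dots,\J_G$, each with $\sum_{i\in\J_g}\tau_i\le r$, with $G$ as
small as possible. Any two groups have combined score greater than $r$. The total score is
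at most $r/\beta$, so $G\le2/\beta$.

Fix a group $\J_g$. Since an admissible matrix exists, $\sum_i\min\{1,\tau_i\}\ge r$. We can
therefore choose numbers $\ell_i\in[0,\min\{1,\tau_i\}]$ with sum $r$ such that
$\ell_i=\tau_i$ on $\J_g$. By the Schur--Horn theorem~\cite{Horn}, every vector in $[0,1]^N$
with sum $r$ is the diagonal of an orthogonal projection of rank $r$. So some admissible
matrix has these leverage scores. Apply Theorem~\ref{thm:lower} to this matrix, with
$\gamma/2$ and $\J_g$. The expected number of rows that the scheme reads in $\J_g$ is at
least $(1-\gamma/2)\Phi_g-\sqrt{2r\Phi_g/\delta}$, where
$\Phi_g=\sum_{i\in\J_g}\varphi(\tau_i)$.

This expected number does not depend on the matrix, so we may add the bounds. By the
Cauchy--Schwarz inequality, the subtracted terms total at most
\[
  \sqrt{\frac{2rG\Phi}{\delta}}\le2\sqrt{\frac{r\Phi}{\beta\delta}}
  \le\frac{\gamma\Phi}2+\frac{2r}{\gamma\beta\delta}. \qedhere
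\]
\end{proof}

\begin{remark}[Comparison to Earlier Hybrid Bounds]
Hybrid sampling was proposed in~\cite{LK22}, and it was analyzed for exact scores by
Hayashi et al.~\cite{HABP} and for approximate scores in~\cite{LK}. If
$\tau_i\le4\eps\delta^2$ outside $\D$, then $\Phi=(1-\pdet)r/(4\beta\delta\eps)$.
Theorem~\ref{thm:hybrid} gives $\tilde s_*\sim\Phi$ as $\delta\to0$ and
$\eps/(1-\pdet)\to0$, with $\eps\ln r\le\ln(1/\delta)$. For such distributions the factors
$1-\pdet$ and $1/\beta$ in~\cite{LK} are exactly right, and the term
$4(1-\pdet)r/(\beta\delta\eps)$ can be divided by $16$ and by no larger constant. For more
concentrated distributions the gain is unbounded. If every $\tau_i$ equals $\eps\delta$,
the hybrid bound of~\cite{LK} is at least $N$ for every choice of $\D$, while
Theorem~\ref{thm:upper} with $\D=\emptyset$ reads $O(N\sqrt{\delta\ln(1/\delta)})$ rows in
expectation.
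\end{remark}

\begin{remark}[The Additive Term]
A term of order $r/\delta$ must be subtracted in Theorem~\ref{thm:lower}. Suppose that
$\mx H=\sum_{i\in\J}\mx u_i\mx u_i\T$ equals $\frac{\eps}{1+\eps}\mx I$, and that all scores
in $\J$ are at most $4\eps\delta^2$. Then $\Phi=r/(4(1+\eps)\delta)$. The sketch that drops
$\J$ and keeps the other rows with weight one has
$\M\M\T=(\mx I-\mx H)^{-1}-\mx I=\eps\mx I$. It satisfies \eqref{eq:goal} for every $\B$
and reads no row of $\J$.
\end{remark}

\subsection{Rows with Larger Leverage Scores}

Theorems~\ref{thm:fixed} and~\ref{thm:hybrid} assume that the scores are small compared
with $\eps\delta$. For scores up to a small multiple of $\eps$, the rates in
Theorems~\ref{thm:upper} and~\ref{thm:lower} still agree to within a factor
$O(\sqrt{\ln(1/\delta)})$. We do not determine the sharp constant in that range. The last
result shows that $\varphi$ no longer gives it, because several sampled outliers can act
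together.

\begin{proposition}[Larger Scores]\label{prop:large}
Let $\A\in\R^{N\times1}$ be the vector of ones, so that every score is $\ell=1/N$, and put
$\pi=\sqrt{\ell/\eps}$. Fix an integer $k\ge2$. If $\pi\to0$ and $\delta/\pi^k\to0$, then
\[
  s_*(\A)\ge(\sqrt k-o(1))\,N\pi\ge(\sqrt k-o(1))\sum_i\varphi(\ell_i).
\]
In particular, the formula of Theorem~\ref{thm:fixed} fails for this matrix whenever
$\ell/\eps\to0$ and $\ell/(\eps\delta)\to\infty$.
\end{proposition}

\begin{proof}
Consider an accurate sketch that reads $s$ rows, with $\E s\le\sqrt k\,N\pi$. Take
$\U=\A/\sqrt N$. The columns of $\M$ are scalars $m_i$. Apply Lemma~\ref{lem:columns} with
$\gamma=1/10$, $a_i=1$ and $y_i=(1-\gamma)m_i/\sqrt\eps$. Since $\Gamma\le s/N+\pi^2$, the
event $\mathcal G=\mathcal F\cap\{\Lambda\le\kappa,\ \Gamma\le\kappa\}$ has probability
$1-o(1)$. Also $\E[\Lambda\one_{\mathcal G}]\le3\delta=o(\pi)$.

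Let $s'$ count the indices with $m_i>\sqrt{\eps/k}$. Let $\mx b$ be the indicator vector of
a uniformly random set of $k$ rows. If all $k$ rows are among these indices, then
$|\M\mx b|^2>\eps\|\mx b\|^2$. Given $\M$, this has probability at least
$((s'-k)_+/N)^k$. By \eqref{eq:vector} and Jensen's inequality,
$\E s'\le k+N\delta^{1/k}$. This is $o(N\pi)$, because $N\pi=1/(\eps\pi)\to\infty$.

On $\mathcal F$, Lemma~\ref{lem:error} gives $\sum_im_i=0$, and $m_i/\sqrt\eps=-\pi$ for
unread rows. Therefore
\[
  N\pi=\sum_{i\text{ read}}\Bigl(\frac{m_i}{\sqrt\eps}+\pi\Bigr)
  \le s\Bigl(\frac1{\sqrt k}+\pi\Bigr)+\frac{s'+N\Lambda}{1-\gamma}.
\]
Multiplying by $\one_{\mathcal G}$ and taking expectations gives
$\E s\ge(\sqrt k-o(1))N\pi$. The second inequality is Lemma~\ref{lem:phi}(c), and the last
claim is the case $k=2$.
\end{proof}

\end{document}
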